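# Equilibrium selection by overshooting in two-step projection methods for resource-sharing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step methods for the generalized Nash equilibrium problem (GNEP) project onto the feasible set defined by the current iterate. Every equilibrium is a fixed point of such a method, and we ask which one it finds. We consider at least three players who share a capacity and always want more of it, so that every full allocation is an equilibrium. Simultaneous projections overshoot the capacity, and we show that the resulting oscillation selects the normalized equilibrium. A convergent run of infinite path length has a normalized limit. For constant steps and for a simple vanishing-step rule, the length is infinite unless an iterate lands exactly on the capacity, which at most one step size per iteration can cause. If the game has a convex potential on the full allocations, as monotone aggregative games do, then runs of infinite length with vanishing steps approach the normalized equilibria. Near an interior normalized equilibrium of a strongly monotone game, such runs with a small constant step attain an error of the exact order of the step. A counterexample shows that co-coercivity does not make this local result global.

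**Keywords:** Generalized Nash equilibrium; Quasi-variational inequality problems; Two-step methods; Projection methods; Equilibrium selection

## 1. Introduction

In a GNEP, the strategies available to a player depend on the choices of the rivals. The basic case is a shared capacity, such as a transmission line or an emission quota. When the capacity binds, there is usually a continuum of equilibria. Rosen (1965) singled out the normalized ones. With equal weights, the only case we use, these are the equilibria at which all players face the same shadow price. They solve a variational inequality (Facchinei et al., 2007), whereas the full equilibrium set is described by a quasi-variational inequality (QVI) with a moving set $K(x)$ (Harker, 1991).

Four classes of methods are relevant here.

1. The first class consists of the projection-like methods of Zhang et al. (2010), the two-step method of Han et al. (2012) for co-coercive mappings, and their extensions (Strodiot et al., 2013). They make a prediction and a correction on the set $K(x^k)$. The convergence analysis in this line of work uses a solution that belongs to all the sets $K(x)$.

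2. The second class treats projection onto $K(x)$ by contraction arguments (Nesterov and Scrimali, 2011; Alizadeh and Jalilzadeh, 2024). The projection must depend on $x$ with a Lipschitz constant below one.

3. The third class is designed to compute normalized equilibria. These methods optimize over the joint feasible set (Latafat et al., 2026), exchange multipliers (Yi and Pavel, 2019), or add a common penalty (Tatarenko et al., 2026).

4. The last class comes from congestion control, and is the closest in spirit to this paper. Cycles of increase and back-off are designed there to reach fair or optimal allocations (Chiu and Jain, 1989; Kar et al., 2001; Wirth et al., 2014). The idea that repeated overloads can redistribute a resource belongs to this literature.

For players competing for a scarce resource, the hypotheses of the first two classes both fail (Section 2). This leaves a natural question: *which equilibrium does a two-step method find when the shared constraint binds?*

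The method has no price, penalty or back-off rule, and it rests at every equilibrium. One might therefore expect it to stop near the point where it first meets the capacity. We show that it behaves differently. The contributions, for $N\ge3$ players who always want more of the resource, are as follows.

1. Without any monotonicity, a convergent run of infinite path length has a normalized limit. Infinite length can be ensured by a simple step rule that avoids one value per iteration.

2. If the game has a convex potential on the full allocations, runs of infinite length with vanishing steps approach the normalized equilibria from every starting point with unused capacity. With a stronger safeguard on the steps, this extends to several resources.

3. For a strongly monotone game with an interior normalized equilibrium, nearby runs of infinite length with a small constant step $\alpha$ have asymptotic error of exact order $\alpha$. No potential is needed.

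4. Co-coercivity does not suffice for global attraction. Selection also fails for two players, and under damping by a factor below $2/N$.

All results are deterministic. To our knowledge, this selection effect has not been observed before for projection methods on the moving set.

Section 2 states the problem, and Section 3 collects preliminaries. Section 4 describes the algorithm and its properties. Section 5 contains the convergence theorems, Section 6 the examples, and Section 7 the conclusions. The proofs are in the Appendix.

## 2. The GNEP and its QVI formulation

Player $i\in\{1,\dots,N\}$ chooses an amount $x_i$ of a resource with capacity $b>0$. Write $e=(1,\dots,1)$, $t^+=\max\{t,0\}$ and $B=[0,b]^N$. The slack, the feasible set and the set of full allocations are
$$
s(x)=b-\sum_i x_i,\qquad X=\{x\in B:s(x)\ge0\},\qquad \Delta=\{x\in B:s(x)=0\}.
$$
Player $i$ minimizes a cost $\theta_i$, convex and differentiable in $x_i$, over
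$$
K_i(x)=\Big[0,\ \big(b-\sum_{j\ne i}x_j\big)^+\Big]=\big[0,\ (x_i+s(x))^+\big].
$$
The positive part keeps this set nonempty when the rivals exceed the capacity. Put $K(x)=\prod_iK_i(x)$ and $F_i=\partial\theta_i/\partial x_i$. The equilibria are the solutions of the QVI
$$
x\in K(x),\qquad \langle F(x),y-x\rangle\ge0\quad\text{for all }y\in K(x).
$$
An equilibrium is *normalized* if the inequality holds for all $y\in X$. We denote the set of normalized equilibria by $X^*$, and the vector of marginal utilities by $u=-F$.

**Assumption A.** $N\ge3$, $F$ is Lipschitz on $B$ with constant $L$, and $u_i(x)>0$ for all $i$ and all $x\in B$.

This assumption is in force unless stated otherwise. It implies that the equilibrium set is all of $\Delta$.

The only point common to the sets $K(x)$, $x\in X$, is the origin, which is not a solution. Moreover, the projection of $be$ onto $K(x)$ is $x+s(x)e$ for $x\in X$, and this map has Lipschitz constant $N-1$. Thus neither of the first two theories in Section 1 applies.

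For global convergence we use a second assumption.

**Assumption B.** There is a function $\Phi$ with Lipschitz gradient on $B$ such that $\Phi$ is convex on $\Delta$ and $\nabla\Phi=F$ on $\Delta$.

The game itself need not have a potential. Suppose that it is aggregative, that is, $F_i(x)=f_i(x_i,\sum_jx_j)$. If $F$ is monotone on $\Delta$, then Assumption B holds with
$$
\Phi(x)=\sum_i\int_0^{x_i}f_i(t,b)\,dt .
$$
This includes smooth Cournot models with convex costs and a decreasing inverse demand.

## 3. Preliminaries

We write $P_\Omega$ for the Euclidean projection onto $\Omega$, and $\Pi$ for the projection onto $e^\perp$. The components of a vector $v$, in decreasing order, are $v_{(1)},v_{(2)},\dots$. The letters $c$ and $C$ denote positive constants that depend only on the game and on the parameter $\tau$ of the algorithm.

**Definition 3.1.** A mapping $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. It is *strongly monotone*, or *co-coercive*, if this inner product is at least a fixed positive multiple of $\|x-y\|^2$, or of $\|F(x)-F(y)\|^2$, respectively.

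We use the gap function
$$
g(x)=\sum_i x_i\big(u_{(1)}(x)-u_i(x)\big)\ge0 .
$$
For $x\in\Delta$ it equals $\max_{y\in X}\langle F(x),x-y\rangle$. Hence $X^*=\{x\in\Delta:g(x)=0\}$.

Under Assumption B, $X^*$ is the set of minimizers of $\Phi$ on $\Delta$. If $\Phi^*$ is the minimum, convexity gives $0\le\Phi-\Phi^*\le g$ on $\Delta$. Every $x\in B$ is within distance $|s(x)|$ of $\Delta$, so
$$
\|\nabla\Phi(x)-F(x)\|\le C|s(x)|,\qquad -C|s(x)|\le\Phi(x)-\Phi^*\le g(x)+C|s(x)|. \tag{1}
$$

The following lemma shows that ordered increments move the resource toward players with higher marginal utility, even when some players reach zero.

**Lemma 3.1.** *Let $w\in\mathbb R^N$, $y^k\ge0$, and let $\psi_k,\dots,\psi_{l-1}$ be nondecreasing functions. Define $y_i^{t+1}=(y_i^t+\psi_t(w_i))^+$, and suppose that $|s(y^t)|\le\eta$ for $k\le t\le l$. Put*
$$
D(\lambda)=\sum_{i:\,w_i>\lambda}(y_i^l-y_i^k).
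$$
*Then $D(\lambda)\ge-2\eta$ for every $\lambda$. If $w_j\le\lambda<w_i$, then*
$$
D(\lambda)\ge\min\{y_j^k,\,E/N\}-2\eta,\qquad\text{where } E=\sum_{t=k}^{l-1}\big(\psi_t(w_i)-\psi_t(\lambda)\big).
$$

## 4. The algorithm and its properties

**Algorithm 4.1.**

*Step 0.* Choose $\tau\ge0$ and $x^0\in X$ with $s(x^0)>0$. Put
$$
m=\min_{i,\,x\in B}u_i(x),\qquad M=\max_{i,\,x\in B}u_i(x)+\tau b .
$$

*Step 1 (prediction).* For any $\beta_k\ge0$, compute
$$
\bar x^k=P_{K(x^k)}\big(x^k-\beta_kF(x^k)\big).
$$

*Step 2 (correction).* For $\tau_k\in[0,\tau]$ and $0<\alpha_k\le b/(NM)$, compute
$$
d^k=F(\bar x^k)+\tau_k(x^k-\bar x^k),\qquad x^{k+1}=P_{K(x^k)}(x^k-\alpha_kd^k).
$$
Increase $k$ by one and return to Step 1.

This is the prediction–correction pattern of Zhang et al. (2010) and Han et al. (2012), with the step sizes left free. We do not analyze their particular step-length formulas. The choice $\tau_k=0$ gives the extragradient method, and $\beta_k=\tau_k=0$ gives the basic projection method. We write $s_k=s(x^k)$.

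**Lemma 4.1.** *There is $v^k\in[m,M]^N$, determined before $\alpha_k$ is chosen, such that $\|v^k-u(x^k)\|\le C|s_k|$ and*
$$
x_i^{k+1}=\big(x_i^k+\psi_k(v_i^k)\big)^+,\qquad \psi_k(t)=\min\{\alpha_kt,\ s_k\}. \tag{2}
$$

Thus each player may claim the entire slack, and each tries to remove the entire excess. A small slack is multiplied by $1-N$ as long as no player reaches zero. For $N\ge3$ this is an unstable oscillation.

All coordinates move in the same direction in (2). The *length* of the run between iterations $k$ and $l$ is therefore
$$
\ell_{k,l}=\sum_{t=k}^{l-1}\|x^{t+1}-x^t\|_1=\sum_{t=k}^{l-1}|s_{t+1}-s_t| .
$$
We call iteration $k$ *productive* if $s_k\ge\alpha_k(v^k_{(2)}+m/4)$. Let $T_{k,l}$ be the sum of $\alpha_t$ over the productive iterations with $k\le t<l$.

**Lemma 4.2.** *Let $\kappa=m/(4M)$.*

*(i) If $s_k>0$, then $-NM\alpha_k\le s_{k+1}<s_k$. Moreover, $s_{k+1}=0$ only for the exceptional step $\alpha_k=s_k/\sum_iv_i^k$.*

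*(ii) If $s_k<0$, then $|s_k|\le s_{k+1}\le(N-1)|s_k|$.*

*(iii) If $s_k>0$ and iteration $k$ is not productive, then $s_{k+1}\le-(1+\kappa)s_k$.*

*(iv) If $|s_t|\le\eta$ for $k\le t\le l$, then $\ell_{k,l}\le C(T_{k,l}+\eta)$.*

Part (iii) is where the third player is needed. The next lemma identifies the runs to which our theorems apply.

**Lemma 4.3.** *(i) A run of infinite length has infinitely many negative slacks and infinitely many productive iterations, and*
$$
\limsup_k|s_k|\le N^2M\limsup_k\alpha_k .
$$

*(ii) Suppose that $\alpha_k\ge\gamma/(1+\ell_{0,k})$ for some $\gamma>0$, as is the case for constant steps. Then the length is finite if and only if $s_k=0$ for some $k$.*

The last lemma converts length into progress.

**Lemma 4.4.** *Let $w\in[m,M]^N$ and $\ell=\ell_{k,l}\le b$. Suppose that $|s_t|\le\eta$ for $k\le t\le l$, and $\|v^t-w\|_\infty\le\varepsilon\le m/8$ for $k\le t<l$. Then*
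$$
\langle w,x^l-x^k\rangle\ge c\,\ell\,G^2-C(\varepsilon\ell+\eta),\qquad\text{where } G=\sum_ix_i^k(w_{(1)}-w_i).
$$

## 5. Convergence

The first theorem requires no monotonicity.

**Theorem 5.1.** *Under Assumption A, if a run of infinite length converges, then its limit is a normalized equilibrium.*

**Theorem 5.2.** *Under Assumptions A and B, every run of infinite length satisfies*
$$
\limsup_k|\Phi(x^k)-\Phi^*|\le C\big(\limsup_k\alpha_k\big)^{1/4}.
$$
*If also $\alpha_k\to0$, then $\operatorname{dist}(x^k,X^*)\to0$.*

Together with Lemmas 4.2(i) and 4.3(ii), this gives an explicit convergent method.

**Corollary 5.1.** *Let Assumptions A and B hold and let $0<\gamma\le b/(2NM)$. At each iteration choose any*
$$
\alpha_k\in\Big[\frac{\gamma}{1+\ell_{0,k}},\ \frac{2\gamma}{1+\ell_{0,k}}\Big]
$$
*other than the exceptional step. Then $\operatorname{dist}(x^k,X^*)\to0$ for every $x^0\in X$ with $s(x^0)>0$.*

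We next remove the potential. Call the steps *nearly constant* if $|\alpha_k-\alpha|\le\alpha^2$ for all $k$. This includes constant steps and leaves room to avoid the exceptional one.

**Theorem 5.3.** *Let Assumption A hold. Let $x^*\in X^*$ have positive components, and suppose that, for some $\mu>0$,*
$$
\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\Delta\text{ near }x^*. \tag{3}
$$
*Then there is $r>0$ such that the following holds for all sufficiently small $\alpha$. Every run of infinite length with nearly constant steps that comes within distance $r$ of $x^*$ satisfies*
$$
c\,\alpha\le\limsup_k\|x^k-x^*\|\le C\alpha .
$$
*If Assumption B also holds, the requirement of coming within distance $r$ can be dropped.*

Finally, let each player choose $x_i\in\mathbb R^n_+$, subject to $n$ capacities $\sum_ix_{ij}\le b_j$. Define $B$, $X$, $\Delta$ and $K$ as products over the resources. Let $s_{k,j}$ be the slack of resource $j$, and use $\max_jb_j$ in the definition of $M$.

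**Theorem 5.4.** *Let Assumptions A and B hold in this setting, with every component of $u$ positive. Let $\gamma_k\downarrow0$, $\sum_k\gamma_k=\infty$, $\gamma_0\le\min_jb_j/(NM)$ and $0<\nu\le m/(2n)$. Suppose that $s_{0,j}\ge\nu\gamma_0$ for all $j$.*

*Then at each iteration one can choose $\alpha_k\in[\gamma_k/2,\gamma_k]$ such that $|s_{k+1,j}|\ge\nu\gamma_{k+1}$ for all $j$. For every such choice, $\operatorname{dist}(x^k,X^*)\to0$.*

## 6. Examples

**Example 6.1 (selection).** Let $N=3$, $b=30$, $u\equiv(7,2,1)$, $\tau=0$ and $\alpha_k=1$. The normalized equilibrium is $(30,0,0)$. Starting next to the equilibrium $(10,10,10)$, formula (2) gives the following exact values.

| $k$ | $x^k$ | $s_k$ |
|---|---|---|
| 0 | (10, 10, 9.75) | 0.25 |
| 1 | (10.25, 10.25, 10) | −0.5 |
| 2 | (9.75, 9.75, 9.5) | 1 |
| 3 | (10.75, 10.75, 10.5) | −2 |
| 4 | (8.75, 8.75, 8.5) | 4 |
| 5 | (12.75, 10.75, 9.5) | −3 |
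| 12 | (18.75, 4.75, 0.5) | 6 |
| 23 | (30, 2, 1) | −3 |
| 24 | (27, 0, 0) | 3 |

The last two rows then repeat.

**Example 6.2 (two players).** Let $N=2$, $\alpha_k=\alpha$ and $0<s_0\le\alpha m$. Then $x^1=x^0+s_0e$ and $x^2=x^0$. Runs of infinite length thus stay arbitrarily close to any equilibrium, and Theorem 5.2 fails.

**Example 6.3 (damping).** Let $\alpha_k=\alpha$, and move only a fraction $\rho\in(0,2/N)$ of the way to the corrected point. Take any $\hat x\in\Delta$ with positive components, and start at $\hat x-(s_0/N)e$ with $s_0>0$ small. All players receive the same increment, so $s_{k+1}=(1-\rho N)s_k$ and $x^k\to\hat x$. In particular, the damping $\rho\le1/N$ that guarantees feasibility destroys the selection.

**Example 6.4 (satiation).** Let $u\equiv(1,0,0)$, with steps bounded away from zero. Only the first player moves, and the run stops at $(b-x_2^0-x_3^0,\,x_2^0,\,x_3^0)$. The normalized equilibrium is $(b,0,0)$. Without positivity of $u$, an exact landing can therefore be unavoidable.

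Our last example shows that co-coercivity, the condition imposed on $F$ by Han et al. (2012), cannot replace Assumption B.

**Theorem 6.1.** *There is a game with $N=3$ and $b=9$ that has the following properties.*

*(i) Assumption A holds and $F$ is co-coercive. The only normalized equilibrium is $x^*=(3,3,3)$, and it satisfies (3).*

*(ii) For all sufficiently small $\alpha$, every run with nearly constant steps, $\|\Pi x^0\|\ge3/2$ and $s_0\le1/4$ satisfies $\|x^k-x^*\|\ge1/2$ for all $k$.*

## 7. Conclusions

When three or more players always want more of a shared capacity, undamped projections onto their own feasible sets oscillate around it. Unless the run has finite length, this oscillation does the work of a common price. With vanishing steps, it leads to the normalized equilibria whenever there is a convex potential on the full allocations. With small constant steps, it makes an interior normalized equilibrium of any strongly monotone game locally attracting, up to an error of the order of the step.

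We do not claim that the exponent $1/4$ in Theorem 5.2 is sharp. It remains open which equilibria are selected when one variable enters several shared constraints.

## Appendix

### Proof of Lemma 3.1

Let $A=\{i:w_i>\lambda\}$. If $A$ or its complement is empty, then $D(\lambda)\ge-2\eta$ is immediate. Otherwise it suffices to prove the second assertion, since $E\ge0$.

Put $S_t=\sum_{q=k}^{t-1}\psi_q(\lambda)$. Let $p$ minimize $S_t$ over $k\le t\le l$, and put $a=-S_p\ge0$.

For $h\notin A$, the increments of $y_h$ before truncation are at most $\psi_t(\lambda)$. Unrolling the recursion, as in Lindley (1952), gives
$$
y_h^p\le\max\Big\{y_h^k+S_p,\ \max_{k\le t\le p}(S_p-S_t)\Big\}=(y_h^k-a)^+ .
$$
Between times $k$ and $p$, the players outside $A$ thus lose at least $\min\{y_j^k,a\}$ in total. The players in $A$ gain at least this amount minus $2\eta$. For $h\in A$ we also have $y_h^l-y_h^p\ge S_l-S_p\ge0$. Hence
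$$
D(\lambda)\ge\min\{y_j^k,a\}-2\eta .
$$
Ignoring the truncation gives a second bound,
$$
D(\lambda)\ge E+|A|S_l\ge E-(N-1)a .
$$
Use the first bound if $a\ge E/N$, and the second otherwise. ∎

### Proof of Lemma 4.1

If $s_k\ge0$, then $0\le\bar x_i^k-x_i^k\le s_k\le b$. So $v^k=-d^k$ has the stated bounds, and projection onto $[0,x_i^k+s_k]$ gives (2).

If $s_k<0$, then $\bar x_i^k$ is the right endpoint of $K_i(x^k)$, and $\bar x^k_i\le x^k_i$. Since $\alpha_k\tau_k\le1$, we have $x_i^k-\alpha_kd_i^k\ge\bar x_i^k$. Thus $x_i^{k+1}=(x_i^k+s_k)^+$, which is (2) with $v^k=u(x^k)$. ∎

### Proof of Lemma 4.2

(i) We have $s_{k+1}=s_k-\sum_i\psi_k(v_i^k)$, and each term of the sum lies in $(0,\alpha_kM]$. If some term equals $s_k$, then $s_{k+1}<0$. Otherwise $s_{k+1}=s_k-\alpha_k\sum_iv_i^k$.

(ii) By induction, a negative slack is preceded by a positive one. Hence $a=|s_k|\le b$ by (i). Now
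$$
s_{k+1}=-a+\sum_i\min\{x_i^k,a\},
$$
and the sum is at most $Na$. We show that it is at least $2a$.

- If two coordinates are at least $a$, this is clear.
- If exactly one is, the others add up to at least $a$, because $\sum_ix_i^k=b+a$ and no coordinate exceeds $b$.
- If none is, the sum equals $b+a\ge2a$.

(iii) If $s_k\le\alpha_km$, then $s_{k+1}=-(N-1)s_k\le-2s_k$. Otherwise, the two players with the largest $v_i^k$ each take at least $s_k-\alpha_km/4$, and a third player takes at least $\alpha_km$. Hence $s_{k+1}\le-s_k-\alpha_km/2$. The claim follows because $s_k\le2\alpha_kM$.

(iv) Write $T=T_{k,l}$. Let $Z$ be the sum of the positive slacks at nonproductive iterations in $[k,l)$. A productive iteration decreases $|s_t|$ by at most $NM\alpha_t$. By (ii) and (iii),
$$
\kappa Z-NMT\le|s_l|-|s_k|\le\eta .
$$
The iterations with positive slack have total length at most $NMT+NZ$. The total length of the other iterations exceeds theirs by $s_l-s_k\le2\eta$. Combining these bounds proves (iv). ∎

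### Proof of Lemma 4.3

(i) If the slack were eventually nonnegative, it would be eventually monotone, and the length would be finite. Lemma 4.2(iv) with $\eta=b$ gives infinitely many productive iterations.

A negative slack $s_k$ has modulus at most $NM\alpha_{k-1}$. The positive slacks that follow it, up to the next negative one, are at most $(N-1)|s_k|$. This proves the bound.

(ii) If $s_k=0$, the run stops. Conversely, suppose that the length is finite. Then the steps are bounded away from zero. A productive iteration has length at least $Nm\alpha_k$, so there are only finitely many of them. After the last one, Lemma 4.2 shows that $|s_k|$ is nondecreasing and that iteration $k$ has length at least $|s_k|$. Finite length forces $s_k=0$. ∎

### Proof of Lemma 4.4

Define $y^k=x^k$ and $y_i^{t+1}=(y_i^t+\psi_t(w_i))^+$, using the functions $\psi_t$ of the actual run.

If $s_t\le\alpha_tm$, then $\psi_t$ is constant on $[m,M]$. Otherwise iteration $t$ has length at least $N\alpha_tm$, while $|\psi_t(v_i^t)-\psi_t(w_i)|\le\alpha_t\varepsilon$. It follows that
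$$
\|y^t-x^t\|_1\le\varepsilon\ell/m\qquad(k\le t\le l). \tag{4}
$$
Lemma 3.1 therefore applies with $\eta'=\eta+\varepsilon\ell/m$. We also have
$$
\langle w,y^l-y^k\rangle=\int_0^MD(\lambda)\,d\lambda . \tag{5}
$$
If $G=0$, the result follows from (4), (5) and $D\ge-2\eta'$.

Let $G>0$. Choose $i$ with $w_i=w_{(1)}$, and $j$ with $x_j^k(w_i-w_j)\ge G/N$. Put $\delta=mG/(8NMb)$. Since $x^k_j\le b$ and $G\le NMb$,
$$
x_j^k\ge G/(NM),\qquad w_i\ge w_j+\delta,\qquad \delta\le m/8 .
$$
We have $v^t_{(2)}\ge w_j-\varepsilon$. At a productive iteration, therefore, $\psi_t(\lambda)=\alpha_t\lambda$ for all $\lambda\le w_j+m/8$.

Write $T=T_{k,l}$. For $\lambda\in[w_j,w_j+\delta/2]$, the quantity $E$ of Lemma 3.1 is then at least $T\delta/2$. Also $T\le\ell/(Nm)\le b/(Nm)$, which gives $T\delta\le x_j^k$. Hence (5) yields
$$
\langle w,y^l-y^k\rangle\ge\frac{T\delta^2}{4N}-2M\eta' .
$$
Now use (4) and the bound $T\ge\ell/C-\eta$ from Lemma 4.2(iv). ∎

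### Proof of Theorem 5.1

Let $x^k\to\hat x$. The slack changes sign infinitely often, so $s_k\to0$ and $\hat x\in\Delta$. Consequently $v^k\to u(\hat x)$.

For large $k$, choose $l$ with $b/2\le\ell_{k,l}\le b$, and apply Lemma 4.4 with $w=u(\hat x)$. As $k\to\infty$, we have $\varepsilon,\eta\to0$, $x^l-x^k\to0$ and $G\to g(\hat x)$. Hence $g(\hat x)=0$. ∎

### Proof of Theorem 5.2

Take $\eta>N^2M\limsup_k\alpha_k$. Since $\Phi$ is bounded, it suffices to treat small $\eta$. By Lemma 4.3, eventually $|s_t|\le\eta$, and each iteration then has length at most $2\eta$.

Divide the rest of the run into windows whose lengths lie between $\sqrt\eta$ and $2\sqrt\eta$. On a window $[k,l]$, apply Lemma 4.4 with $w=u(x^k)$ and $\varepsilon=C\sqrt\eta$. By (1) and the Lipschitz continuity of $\nabla\Phi$,
$$
\Phi(x^l)-\Phi(x^k)\le-c\sqrt\eta\,g(x^k)^2+C\eta . \tag{6}
$$
By (1) and (6), there is a constant $C_1$ such that $\Phi$ decreases by at least $\eta$ over each window that starts with $\Phi(x^k)-\Phi^*\ge C_1\eta^{1/4}$. Within any window, $\Phi$ changes by $O(\sqrt\eta)$. Therefore
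$$
\limsup_k\big(\Phi(x^k)-\Phi^*\big)\le C\eta^{1/4}.
$$
The lower bound follows from (1). Let $\eta$ decrease to $N^2M\limsup_k\alpha_k$. If $\alpha_k\to0$, every cluster point lies in $\Delta$ and minimizes $\Phi$ there. ∎

### A lemma on nearly constant steps

We classify iteration $k$ as follows.

- It is *free* if $s_k\ge\alpha_kv^k_{(1)}$.
- It is *mixed* if $\alpha_kv^k_{(N)}<s_k<\alpha_kv^k_{(1)}$.
- It is *neutral* otherwise.

When no coordinate is truncated at zero, a neutral iteration leaves $\Pi x^k$ unchanged and multiplies the slack by $1-N$. Let $\delta(x)=u_{(1)}(x)-u_{(N)}(x)$, and let $\bar u(x)$ be the mean of the $u_i(x)$.

**Lemma A.1.** *For each integer $J\ge1$ there are $\varepsilon_J>0$, depending only on $N$ and $J$, and a constant $C_J$ with the following property. Let the steps be nearly constant, with $\alpha$ small. Suppose that iteration $k$ is mixed and that*
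$$
\min_ix_i^k\ge C_J\alpha,\qquad C_J\alpha\le\delta(x^k)\le\varepsilon_J\bar u(x^k).
$$
*Then among the $JN$ iterations starting with $k$, at most two are mixed and at least $J$ are free.*

**Proof.** Write $u$, $\bar u$ and $\delta$ for the values at $x^k$. During these $JN$ iterations the slack and the displacement are $O(\alpha)$, with constants depending on $J$. For large $C_J$, no coordinate is truncated at zero. Also $\alpha_tv^t/\alpha=u+O(\alpha)$.

Hence $s_t/\alpha$ follows, within $O(\alpha)$, an orbit of the Lipschitz map
$$
f(\sigma)=\sigma-\sum_i\min\{u_i,\sigma\}
$$
that starts in $[u_{(N)},u_{(1)}]$. Put $H=-f$. Then
$$
|H(\sigma)-(N-1)\bar u|\le(N+1)|\sigma-\bar u|+N\delta . \tag{7}
$$

Suppose that $|\sigma-\bar u|+\delta$ is a sufficiently small fraction of $\bar u$. Then $f(\sigma)\le-\bar u$, and the next iterates are
$$
f^{2+j}(\sigma)=(N-1)H(\sigma)-jN\bar u\qquad(0\le j\le N-2).
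$$
Indeed, the values with $j\le N-3$ exceed $N\bar u$, because $(N-1)^2-(N-3)N=N+1$. Since $(N-1)^2-(N-2)N=1$, the orbit returns close to $\bar u$:
$$
f^N(\sigma)-\bar u=(N-1)\big(H(\sigma)-(N-1)\bar u\big). \tag{8}
$$
By (7) and (8), this description remains valid for $J$ returns if $\varepsilon_J$ is small enough.

We have $H(\sigma)\le N\bar u-u_{(1)}$ and $H(\sigma)\le(N-1)\sigma$. Also $u_{(1)}-\bar u\ge\delta/N$. Thus (8) gives
$$
f^N(\sigma)-\bar u\le\min\big\{-\delta/2,\ (N-1)^2(\sigma-\bar u)\big\}.
$$
So the first return is at most $\bar u-\delta/2$, and all later returns are at most $\bar u-2\delta\le u_{(N)}-\delta$.

For the orbit of $f$, the iterations $k+jN$ with $j\ge2$ are therefore neutral. So are all iterations $k+jN+1$. The remaining ones, other than $k$ and $k+N$, are free, and there are $J(N-2)\ge J$ of them.

Each of these classifications holds with a margin of at least $\delta$. For large $C_J$ this margin exceeds the $O(\alpha)$ errors, so they hold for the actual run. ∎

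### Proof of Theorem 5.3

After a visit within distance $r$ of $x^*$, the run moves by $O(r+\alpha)$ until the slack is negative. From then on $|s_k|=O(\alpha)$.

Put $z^k=\Pi(x^k-x^*)$, so that $v^k=u(x^*+z^k)+O(\alpha)$. Since $x^*$ is normalized and has positive components, $\Pi u(x^*)=0$. For small $z\in e^\perp$, condition (3) gives
$$
\langle z,\Pi u(x^*+z)\rangle\le-\mu\|z\|^2,\qquad \mu\|z\|\le\|\Pi u(x^*+z)\|\le L\|z\| . \tag{9}
$$

A free iteration adds $\alpha_k\Pi v^k$ to $z^k$. A mixed iteration adds a vector of norm at most $\alpha_k\|\Pi v^k\|$, because $\psi_k$ is $\alpha_k$-Lipschitz and
$$
N\|\Pi v\|^2=\sum_{i<j}(v_i-v_j)^2 .
$$
Hence there are $C_1,r_1>0$ such that, whenever $C_1\alpha\le\|z^k\|\le2r_1$ and $\alpha$ is small,
$$
\frac{\|z^{k+1}\|}{\|z^k\|}\le
\begin{cases}
\exp(-\mu\alpha/2)&\text{at a free iteration},\\
\exp(2L\alpha)&\text{at a mixed iteration},\\
1&\text{at a neutral iteration}.
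\end{cases}
$$

Choose $J$ with $J\mu/2>4L$. Divide the run successively into blocks. A block is either a single iteration that is not mixed, or $JN$ iterations starting with a mixed one. Within a block, $z$ moves by $O(\alpha)$.

By (9), we may decrease $r_1$ and choose $C_2$ so that the displayed estimates and Lemma A.1 apply to every block starting with $C_2\alpha\le\|z\|\le r_1$. Such a block multiplies $\|z\|$ by at most $\exp(-c\alpha)$, unless it is a single neutral iteration. Neutral iterations cannot continue forever, since they at least double the nonzero number $|s_k|$.

A block starting with $\|z\|<C_2\alpha$ stays within $O(\alpha)$ of the origin. For small $r$, it follows that every block starts with $\|z\|\le r_1$, and that $\limsup_k\|z^k\|=O(\alpha)$. This proves the upper bound.

For the lower bound, infinitely many iterations are productive. At each of them,
$$
\sqrt N\,\|x^k-x^*\|\ge s_k\ge m\alpha_k .
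$$

Under Assumption B the set $X^*$ is convex, so (3) gives $X^*=\{x^*\}$. By Theorem 5.2, Lemma 4.3 and compactness, every run of infinite length comes within distance $r$ of $x^*$ when $\alpha$ is small. ∎

### Proof of Theorem 5.4

Formula (2) holds for each resource separately, now with $\|v^k-u(x^k)\|\le C\max_j|s_{k,j}|$. The proofs of Lemmas 4.2–4.4 use only (2) and the bounds $m\le v_i^k\le M$. These lemmas therefore apply to each resource.

Fix a resource, omit its index, and suppose that $|s_k|\ge\nu\gamma_k$. For $\alpha_k\in[\gamma_k/2,\gamma_k]$ there are three cases.

- If $s_k<0$, then $|s_{k+1}|\ge|s_k|$.
- If $s_k>0$ and some player takes the whole slack, then $|s_{k+1}|\ge2\min\{s_k,\alpha_km\}\ge\nu\gamma_k$.
- Otherwise $s_{k+1}=s_k-\alpha_k\sum_iv_i^k$. The steps with $|s_{k+1}|<\nu\gamma_{k+1}$ then lie in an interval of length at most $2\nu\gamma_k/(Nm)$.

The $n$ resources together exclude a set of measure at most $\gamma_k/N<\gamma_k/2$. An admissible step thus exists.

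In each resource, iteration $k$ has length at least $\min\{|s_k|,\alpha_km\}\ge\nu\gamma_k$. So all lengths are infinite, and all slacks tend to zero.

Fix a small $\eta>0$, and divide a tail of the run into windows on which $\sum\gamma_t\in[\sqrt\eta,2\sqrt\eta]$. On each window, the length in every resource lies between $\nu\sqrt\eta$ and $4NM\sqrt\eta+2\eta$.

Let $g$ be the sum of the gap functions of the resources. Then (1) holds with $\max_j|s_{k,j}|$ in place of $|s(x^k)|$. Summing Lemma 4.4 over the resources gives (6), with $c$ depending also on $\nu$. The proof of Theorem 5.2 now applies, and $\eta$ is arbitrary. ∎

### Proof of Theorem 6.1

We exploit the fact that mixed iterations bend the direction of motion. Below, $\psi_k$ acts on vectors componentwise.

*Step 1: geometry.* The orderings of three coordinates divide the plane $e^\perp$ into six sectors of angle $\pi/3$. Suppose that $u_1\ge u_2\ge u_3$, and let $\psi$ be nondecreasing and concave. Then
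$$
\Pi\psi(u)=\big(\psi(u_1)-\psi(u_2)\big)\Pi(1,0,0)+\big(\psi(u_2)-\psi(u_3)\big)\Pi(1,1,0).
$$
If this vector is nonzero, concavity places its direction between $\Pi u$ and $\Pi(1,1,0)$.

Let $\omega$ be the counterclockwise angle from $\Pi u$ to $\Pi\psi(u)$. Adjacent sectors are mirror images. Hence $\omega\in[-\pi/3,0]$ in three sectors, which we call *outward*, and $\omega\in[0,\pi/3]$ in the other three, which we call *inward*.

Write $\varphi$ for the polar angle of $y\in e^\perp$. We consider vectors
$$
u=y+\|y\|P(\varphi)e. \tag{10}
$$
Some permutation of $(7,-3,-4)$ lies in an outward sector. Let $I$ be a short closed arc around its direction, and put $P=5/\sqrt{74}$ on $I$. At the center of $I$, the vector $u$ is proportional to a permutation of $(12,2,1)$. We may therefore assume that, on $I$,
$$
u_{(1)}>u_{(2)}>u_{(3)}>0,\qquad 2(u_{(2)}+u_{(3)})\le\tfrac35u_{(1)} .
$$
By the formula for $\Pi\psi(u)$, there is $\omega_0>0$ such that $\omega\le-\omega_0$ whenever $\varphi\in I$ and $\psi(t)=\min\{t,\sigma\}$ with $\sigma\le\frac23u_{(1)}$.

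Choose a smooth $2\pi$-periodic function $\chi$ with $\chi'=1$ outside $I$. Then choose $\varepsilon\in(0,\omega_0)$ so small that, with $\mu=\varepsilon/4$,
$$
\varepsilon\max|\chi|\le\tfrac18,\qquad \sin(\omega_0-\mu)-\varepsilon\max|\chi'|\ge\varepsilon/4 .
$$
Fix an integer $J\ge64/\varepsilon$. Extend $P$ to a Lipschitz periodic function such that (10) has positive components for all $y\ne0$, and $P\ge3/\varepsilon_J$ on the closed inward sectors.

*Step 2: the game.* Put $z=\Pi x$ and $y=Rz$, where $R$ is the counterclockwise rotation of $e^\perp$ by $\pi/2+\mu$. Choose a Lipschitz function $q$ on $e^\perp$ with $q(0)=1$ and $q(z)=\|z\|P(\varphi)$ on the annulus $1/2\le\|z\|\le2$. Define
$$
F_0(x)=-Rz-\big(q(z)+Qs(x)\big)e .
$$
For two points $x$ and $x'$,
$$
\langle F_0(x)-F_0(x'),x-x'\rangle=\sin\mu\,\|z-z'\|^2+(q(z)-q(z'))(s-s')+Q(s-s')^2 .
$$
For large $Q$, the mapping $F_0$ is thus strongly monotone and Lipschitz on $\mathbb R^3$. So is its inverse.

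Choose a compact box $\Omega\subset(-\infty,0)^3$ whose interior contains $F_0(x^*)$ and all values $F_0(x^*+z)$ with $z$ in the annulus. Let $F(x)$ be the unique $f\in\Omega$ such that
$$
\langle F_0^{-1}(f)-x,\ f'-f\rangle\ge0\quad\text{for all }f'\in\Omega .
$$
Adding these inequalities for two points shows that $F$ is co-coercive. Also $F=F_0$ wherever $F_0\in\Omega$, in particular near $x^*$ and near the annulus in $\Delta$.

The costs $\theta_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$ are convex in $x_i$, and Assumption A holds. The point $x^*$ is normalized and satisfies (3) with modulus $\sin\mu$. Since $F$ is monotone and continuous, $X^*$ is convex, so $X^*=\{x^*\}$. This proves (i).

*Step 3: a single iteration.* Constants may now depend on the game just constructed. Up to the first negative slack, the run moves by at most $1/4+O(\alpha)$, so $\|z^k\|\ge1$. Afterwards $|s_k|=O(\alpha)$.

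Consider a later iteration with $z^k$ in the annulus, and put $u=u(x^*+z^k)$. This vector has the form (10), and $v^k=u+O(\alpha)$.

If $s_k>0$, the last negative slack occurred $O(1)$ iterations earlier, because the iterations after the rebound are free. That negative slack had modulus at most $\alpha(u_{(2)}+u_{(3)})+O(\alpha^2)$. Hence
$$
s_k\le2\alpha_k(u_{(2)}+u_{(3)})+O(\alpha^2).
$$
For $\varphi\in I$ this gives $s_k\le\frac23\alpha_ku_{(1)}$. So no iteration on $I$ is free, and the bound $\omega\le-\omega_0$ applies there.

Define $W=\log\|z\|+\varepsilon\chi(\varphi)$. Neutral iterations do not change $W$. Any other iteration changes it by
$$
a_k\big[\varepsilon\chi'(\varphi)\cos(\mu+\omega_k)-\sin(\mu+\omega_k)\big]+O(\alpha^2). \tag{11}
$$
For a free iteration, $a_k=\alpha$ and $\omega_k=0$. For a mixed one, $a_k=\|\Pi\psi_k(u)\|/\|z^k\|\le2\alpha$, and $\omega_k$ is the angle of Step 1. If $a_k=0$, only the error term remains.

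By the choice of $\varepsilon$, the bracket in (11) is at least $\varepsilon/4$, except at mixed iterations in inward sectors. There it is at least $-2$. At a productive iteration, $a_k\ge c\alpha$, because
$$
\psi_k(u_{(1)})-\psi_k(u_{(3)})\ge\alpha_k\min\{u_{(1)}-u_{(3)},\,m/8\}.
$$

*Step 4: summation.* Consider a stay of the run in the annulus. Whenever a mixed iteration occurs in an inward sector outside an existing block, start a block of $3J$ iterations. Lemma A.1 applies by the choice of $P$. Each complete block therefore increases $W$ by at least
$$
\alpha(J\varepsilon/4-8)-O(\alpha^2)\ge8\alpha-O(\alpha^2).
$$
An incomplete final block costs $O(\alpha)$.

Let $n_1$ be the number of productive iterations during the stay, and $n_2$ the number of iterations that are not neutral. By Step 3, the total change of $W$ is at least
$$
c\alpha n_1-C\alpha^2n_2-C\alpha .
$$
An iteration that is not neutral has length at least $3m\alpha_k$. Lemma 4.2(iv) thus gives $n_2\le C(n_1+1)$.

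For small $\alpha$, it follows that $W$ decreases by at most $O(\alpha)$ during the stay. Hence $\log\|z\|$ decreases by at most $1/4+O(\alpha)$. Since $1/4<\log2$ and each iteration moves $z$ by $O(\alpha)$, the run cannot pass from $\|z\|\ge1$ to $\|z\|<1/2$. Finally, $\|x^k-x^*\|\ge\|z^k\|$, which proves (ii). ∎
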